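# The Price of Distributed Multiaccess of Many On-Off Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ users who share $N\ge K$ on-off channels and cannot tell a collision from an off state. Chen and Tong showed that the regret against a centralized allocation stays bounded in time. They asked how it depends on the system parameters and on the horizon $n$. For identical memoryless channels that are on with probability $\eta$, we prove that the optimal regret of users with target $\eta$ is
$$(1+o(1))\,\frac{\eta K\ln Q}{\ln\frac1{1-\eta}},\qquad Q=\min\Big\{n,\frac{K}{N-K+1}\Big\}\to\infty .$$
The converse allows arbitrary signaling through collisions, and the matching policy is fully asynchronous. For unequal channels and arbitrary private targets, users who enter together can all settle in $O(\log K)$ expected slots, and the minimax regret is $\Theta(K\log K)$. This guarantee needs both a limit on the entry times and a common ordering of the channels.

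*Index terms:* Multiaccess, distributed learning, multi-player bandits, regret lower bounds.

## I. Introduction

Agents who divide a set of unreliable resources without a coordinator must spend some of those resources on finding out what the others are doing. This paper determines how much they must spend when the system is large.

We work in the multiaccess model of Chen and Tong [1]. Each user has a private throughput target and learns one bit per slot: whether the channel it chose was available. The channel statistics are known, so all regret comes from the lack of coordination. The policy of [1] has finite regret, but the constant obtained from its proof is exponential in the number of users. The dependence on the system parameters and the behavior over a finite horizon are the two problems left open there.

One might expect a constant cost per user. A single successful transmission proves to a user that it has a channel to itself, and collisions can carry messages that steer the remaining users to the remaining channels.

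This expectation is wrong. An observation can prove that a channel is vacant, but none can prove that it is occupied, because an off state imitates a transmitter. We show that the presence of a typical user must be witnessed logarithmically many times, whatever the policy. Each witnessing costs somebody a slot.

### A. Summary of Results

Put $\lambda=\ln\frac1{1-\eta}$. For $N$ users with target $\eta$ on $N$ identical channels, Theorems 1 and 2 show that the least possible regret over an infinite horizon is
$$(1+o(1))\,\frac{\eta}{\lambda}\,N\ln N. \tag{1}$$
With spare channels or a finite horizon, $N\ln N$ becomes $K\ln Q$.

It is easy to see that the unluckiest user needs logarithmic time, since it may meet only off states. Formula (1) says much more: the *average* user pays a logarithmic price. A common clock, shared randomness and random hardware addresses do not reduce it.

Theorem 3 treats unequal channels and every target vector in the throughput region of [1]. Anonymous users who do not know $K$ sort themselves by target in $O(\log K)$ expected slots. Private targets therefore do not change the order of the worst-case regret.

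Theorem 4 shows where this guarantee ends. With unequal targets and unrestricted entry times, the expected number of lost slots has no uniform bound, even for two users. If the users' sets of acceptable channels are not nested, the minimax loss is $N^{2+o(1)}$.

### B. Related Work

Orthogonalization is a basic step in multi-player bandits [2], surveyed in [3]. In musical chairs [4], [5], a user tries random channels until it succeeds. A coupon-collector argument bounds its cost on identical channels by $O(N\log N)$. What is new in (1) is the converse and the constant.

Signaling through collisions removes the cost of decentralization from the leading term in the horizon [6], [7]. Initialization costs remain. They are $O(N^2K)$ slots in [7], and $O(N^2K\log(1/\delta))$ regret for the rank assignment in [8], which works without collision sensing. The general lower bounds collected in [3] come from the centralized problem and concern the learning of unknown means. We know of no earlier lower bound for known means that is superlinear in the number of users.

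For private targets, [9] and [10] obtain regret bounded in time with unknown means. The matching dynamics of [9], [11] are analyzed through the absorption time of a Markov chain. The recent papers [12], [13] study error exponents of symmetry breaking for a given number of users.

The closest lower bound in spirit is that of Efremenko, Kol and Saxena [14]. They show that noise on a single beeping channel can force a logarithmic overhead in the number of rounds. Our bound concerns lost slots, and it holds however many rounds a policy uses.

We borrow several tools. Change of measure goes back to [15]. Our sorting policy follows the estimate, allocate and compact pattern of parallel integer sorting [16]. It uses multiplicity estimation [17], a noisy random walk as in [18], a pipelining argument in the spirit of [19], and a final veto like the consensus phase of [11]. Theorem 4(b) combines the symmetrization idea of [20] with results of [21] and [22].

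## II. System Model and Assumptions

### A. Channel Model

The channels have a common numbering. Channel $k$ is on in a slot with known probability $\eta_k$, where $\eta_1\ge\dots\ge\eta_N>0$. States are independent across channels and slots.

Let $b=\lceil5/\eta_N\rceil$. Then, for every $k$,
$$\mathbb P(\text{channel $k$ is on at least once in the next $b$ slots}\mid\text{past})\ge0.99. \tag{2}$$
Theorem 3 uses only (2), for some known $b$. It therefore also covers alternating renewal channels whose residual off time has uniformly bounded conditional mean.

### B. User Action and Feedback

User $i$ enters in slot $t_i\ge1$ with a private target $r_i$ and stays forever. Channel $k$ is *qualified* for it if $\eta_k\ge r_i$, so its qualified channels are $1,\dots,c_i$ for some $c_i$. The targets are assumed *feasible*: the $j$th smallest $c_i$ is at least $j$. This is the throughput region of [1].

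In each slot a user transmits on one channel or senses one channel. In both cases its feedback is 1 if the channel is on and no other user transmits on it, and 0 otherwise. To idle is to sense and ignore the result.

All users run the same policy. It maps a user's target, private random seed and past feedback to its next action. Seeds are independent, identically distributed, and independent of the channels.

### C. Loss and Regret

A user is *served* in a slot if it is the only transmitter on a channel qualified for it. A user that is present and not served *loses* the slot. The *loss* $L(n)$ is the number of slots lost up to time $n\le\infty$, summed over users.

With $S_i(n)$ the number of successes of user $i$, the regret is
$$R(n)=\sum_i\big(r_i(n-t_i+1)^+-\mathbb E S_i(n)\big).$$
We write $R(\infty)=\sup_nR(n)$. A served user succeeds with probability at least $r_i$, so $R(n)\le\mathbb EL(n)$. If all $\eta_k$ and all $r_i$ equal $\eta$, then
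$$R(n)=\eta\,\mathbb EL(n). \tag{3}$$

## III. Two Distributed Learning and Access Policies

The *search, inspect and access* (SIA) policy is for identical channels. The *count, rank and access* (CRA) policy is for the general case.

### A. SIA Policy States and State Transitions

Random probing tests some channels more often than others, and it disturbs their owners. SIA tests all channels about equally often, and it does so mainly by sensing.

Its parameters are an integer $\ell\ge2$, a number $0<\delta<\eta/4$, and
$$p=\eta-2\delta,\qquad w=\Big\lceil \ln Q\Big/\ln\tfrac1{1-p}\Big\rceil,\qquad Q=\min\Big\{n,\frac K{N-K+1}\Big\}.$$
The channels are split into $m=\lfloor N/\ell\rfloor$ groups of sizes between $\ell$ and $2\ell$. One channel in each group is its *gate*, and the others are *ordinary*. A user starts in the search state.

**Search.** The user repeats a cycle of three slots.

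- In the first slot, with probability $\delta$, it transmits on a uniformly random ordinary channel. Otherwise it idles. A success takes it to the access state on that channel.
- It then draws a uniformly random gate and transmits on it in the other two slots. If both transmissions succeed, it *holds* that gate and starts to inspect.

**Inspect.** The user makes passes through the ordinary channels of the group.

- For each such channel $k$, it senses $k$ for one slot and then transmits on the gate for one slot.
- If the sensing returned 1, it next transmits on $k$. On success it releases the gate and enters the access state on $k$. On failure it transmits once more on the gate and continues.
- A pass is *clean* if every sensing in it returns 0. After $w$ consecutive clean passes, the user enters the access state on the gate.

**Access.** The user *owns* its channel and transmits on it forever.

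An inspector uses its gate in at least one of any two consecutive slots, and an owner uses its channel in every slot. Hence a channel never has two owners or holders. No common clock is needed.

### B. Subroutines of CRA

CRA works in *rounds* of $b$ slots. A user repeats one action throughout a round, and its outcome is 1 if any of those slots returns 1. The subroutines depend on an integer $s\ge1$.

**Size estimation.** A set of $u$ users shares a channel and a counter $z$, initially 0. In each round every user transmits with probability $2^{-z}$ and otherwise senses. A user decreases $z$ by one if it sensed a 1, and increases $z$ by one otherwise. All users thus keep the same counter. After an odd number of rounds they output $\hat u=2^{\bar z}$, where $\bar z$ is the median of the values used.

**Word transfer.** A possibly empty set of writers, all holding the same word of $O(s)$ bits, shares a channel with some readers. First the writers transmit for $\Theta(s)$ rounds. A reader that senses a 1 concludes that there is no writer.

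Each bit $\beta$ is then sent by *trials* of two rounds, numbered 0 and 1. Writers sense in round $\beta$ and transmit in the other round. Readers sense in both. A 1 can be sensed only in round $\beta$, and then everyone senses it and moves to the next bit.

**Prefix sums.** There are $q\le2^s$ hosts, numbered $1,\dots,q$, and $U=O(q)$ addresses, where $U$ is a power of two. Each host keeps $O(1)$ addresses. Each address carries a nonnegative integer, and these total at most $U$. For each of its addresses, a host must learn the sum over all smaller addresses.

**Lemma 1.** *For every $\gamma>0$, each of the following can be done in $O(s)$ rounds, with conditional failure probability at most $2^{-\gamma s}$ given the past:*

1. *size estimation with $u/256\le\hat u\le256u$, provided that $1\le u\le2^s$;*
2. *word transfer;*
3. *prefix sums, using channels $1,\dots,q$.*

The proof is in the Appendix.

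### C. Time Structure of CRA

Suppose that all users enter in slots $1,\dots,D+1$, where $D$ is known. On entering, a user transmits on channel 1 for $D$ slots and then senses it until it sees a 1. These transmissions leave no gap before the last of them ends. All users therefore sense the same first 1, which gives them a common clock.

They then make *attempts* with $s=1,2,4,\dots$. Each step of an attempt has a fixed budget of $O(s)$ rounds. A user that lacks valid data for a step idles through it. Put $A=256$.

1. **Scale.** All users estimate their number on channel 1 and obtain $\hat K$. They set
$$q=\max\{1,\hat K/(4A)\},\qquad M=4A^2q,\qquad U=2A^2M.$$
If $2q>N$, they wait for Step 6. The *key* of user $i$ is $\min\{c_i,M\}$.
2. **Hosts.** In each round, every user that is not yet a host transmits with probability $q/M$ on a uniformly random channel among $1,\dots,2q$. A user that succeeds on channel $h$ becomes host $h$ and transmits there for the rest of the step.
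3. **Intervals.** The users with key $c$ estimate their number at address $c$, obtaining $\hat u_c$, and write $2A\hat u_c$ to that address. Addresses with no writer get 0. Prefix sums define disjoint intervals $I_c\subseteq\{1,\dots,U\}$ of these lengths, ordered by $c$. Each user reads its interval.
4. **Private addresses.** The users repeatedly transmit at uniformly random addresses in their intervals. After a success, a user keeps that address and transmits there in every later repetition.
5. **Ranks.** Each user writes 1 to its private address, and all other addresses get 0. After a prefix sum, each user reads the value at its address and adds one. This is its rank.
6. **Veto.** A user's candidate is the channel numbered by its rank, if that is defined and qualified. Otherwise it is channel 1. Everyone transmits on its candidate for one round. In the next round, those who failed transmit on channel 1 and the others sense channel 1. A user that senses a 1 transmits on its candidate forever. Otherwise it starts the next attempt.

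Addresses are realized by time division. They form $U/q=8A^4$ batches of size $q$, which take turns. The $h$th address of each batch uses channel $h$ and is kept by host $h$.

Hosts are also users, so a write has three stages:

- Users other than hosts $1,\dots,q$ write directly to the keepers.
- Hosts $1,\dots,q$ do their own writing, with host $q+h$ standing in for keeper $h$.
- Host $q+h$ relays what it received to host $h$.

A read uses these stages in the reverse direction and order. No user ever has two simultaneous tasks.

## IV. Main Results

**Theorem 1.** *Let $\eta_1\le\eta<1$ and $\lambda=\ln\frac1{1-\eta}$. Let $K$ users enter in slot 1 with a common target, for which $N'\ge K$ channels are qualified. Suppose that $Q=\min\{n,K/(N'-K+1)\}\ge3$. Then every policy satisfies*
$$\mathbb EL(n)\ge\frac K\lambda\big(\ln Q-5\ln\ln Q-C_\eta\big),$$
*where $C_\eta$ depends only on $\eta$. This remains true if the users know $K$ and $n$, share a clock and a random string, and have distinct names drawn uniformly from a set of at least $2K$ names.*

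**Theorem 2.** *Let all channels have the same probability $\eta<1$, and let $\varepsilon>0$. There are $\ell,\delta,C$, depending only on $\varepsilon$ and $\eta$, such that whenever $Q\ge2\ell$, SIA satisfies*
$$\mathbb EL(n)\le(1+\varepsilon)\frac{K\ln Q}{\lambda}+CK$$
*for all entry times.*

By (3), these two theorems give the formula in the abstract, with an $o(1)$ term that is uniform in $K$, $N$ and $n$ as $Q\to\infty$.

Here is the idea of Theorem 1. We replace one user by a *phantom*, whose transmissions nobody else can notice. Each slot in which the user would have been noticed adds at most $\lambda$ to the divergence between the two systems, and it also costs a lost slot (Lemma 2). A typical phantom is unlikely to reach one of the few channels that the others leave empty (Lemma 3). A real user does reach such a channel, so the divergence must be about $\ln Q$.

In Theorem 2, the final $w$ passes through each group produce the leading term. The other passes cost $O(K)$ (Lemma 4), and the search costs an arbitrarily small multiple of $K\ln Q$ (Lemma 5).

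**Theorem 3.** *Assume (2). Let the targets be feasible and let all users enter in slots $1,\dots,D+1$. Under CRA, which does not know $K$, there is a random slot $T$ from which every user is served forever, and*
$$\mathbb ET\le2D+Cb\log(2K)$$
*for an absolute constant $C$.*

**Corollary.** *Fix $0<\eta_-<\eta_+<1$ and let the users enter together. The minimax value of $R(\infty)$, over channel probabilities in $[\eta_-,\eta_+]$ and feasible targets, is $\Theta(K\log K)$ as $K\to\infty$, uniformly in $N\ge K$.*

For the upper bound, $R(\infty)\le K\,\mathbb ET$. For the lower bound, give $K$ channels probability $\eta_+$ and the rest $\eta_-$, and let every target be $\eta_+$. Each lost slot then adds at least $\eta_+-\eta_-$ to the regret, and Theorem 1 applies with $N'=K$.

**Theorem 4.**

*(a) Let $K=N=2$ and $1>\eta_1>\eta_2>0$. For every policy, even with a common clock, the supremum of $\mathbb EL(\infty)$ over feasible targets and entry times is infinite.*

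*(b) Let the channels be identical and let the users enter together. Suppose that each user's qualified channels form an arbitrary private set, subject only to the existence of a matching that serves everyone. The minimax value of $\mathbb EL(\infty)$ over such instances with $K\le N$ is $\Omega(N^2/\log N)$ and $O(N^2\operatorname{polylog}N)$.*

All proofs are in the Appendix.

## V. Numerical Values

The table evaluates the coefficient in (1). The middle two values of $\eta$ are those used in the experiments of [1].

| $\eta$ | 0.1 | 0.429 | 0.693 | 0.9 |
|---|---|---|---|---|
| $\eta/\lambda$ | 0.949 | 0.766 | 0.587 | 0.391 |

The coefficient vanishes as $\eta\to1$, in keeping with the role of off states in the converse. These are asymptotic values and not simulations. We have not optimized the lower-order constants, which are large.

## VI. Conclusion

The finite regret found in [1] grows as $K\log K$ in the worst case. For identical channels we have found its leading term as a function of the load and the horizon. The logarithm is the cost of confirming that occupied channels really are occupied. The leading constant for unequal channels, and a converse for channels with memory, remain open.

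## Appendix

### A. Proof of Lemma 1

*Size estimation.* Let
$$G=\{z:u/4<2^z<100u\},\qquad G'=\{z:u/8<2^z<200u\}.$$
Call a step *wrong* if it starts outside $G$ and moves away from $G$. If $2^z\ge100u$, the counter decreases with probability at least $0.99^2$. If $2^z\le u/4$, it decreases with probability at most $e^{-4}$. Each step is therefore wrong with conditional probability at most $0.02$. By Azuma's inequality, fewer than $d/8$ of $d$ steps are wrong, except with probability $e^{-\Omega(d)}$.

The distance to $G'$ is initially at most $s$. It increases only on wrong steps, and it decreases on every other step taken from outside $G'$. So fewer than $s+d/4$ steps start outside $G'$. If $d$ is a large multiple of $s$, this is less than $d/2$, and the median lies in $G'$.

*Word transfer.* A writer is never declared absent, and a wrong bit is never accepted. Each round of the presence test exposes an empty set of writers with conditional probability at least $0.99$. The same bound holds for a trial to deliver its bit.

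If at most $d$ bits need more than $2d$ trials, then at least $d$ of the first $2d$ trials fail. This has probability at most
$$\binom{2d}{d}100^{-d}\le25^{-d}. \tag{4}$$
Take $d$, and the length of the presence test, to be large multiples of $s$.

*Prefix sums.* Put the addresses at the leaves of a complete binary tree. Assign its nodes to hosts by a fixed rule, with $O(1)$ nodes per host and each leaf at its keeper.

Each node sends its subtree sum to its parent. Each node also receives an offset, which is zero at the root. It forwards the offset to its left child, and forwards the offset plus the left child's sum to its right child. The offsets at the leaves are the required sums.

Numbers have $1+\log_2U=O(s)$ bits and are sent least significant bit first. A bit is *ready* once its predecessors have been delivered. These are the preceding bit on the same directed edge and the bits in the same position on at most two input edges.

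Color the directed edges between hosts with $O(1)$ colors, so that edges of one color involve disjoint hosts. In a *sweep*, each color gets two rounds, and each edge uses its sender's channel. An edge with a bit ready at the start of the sweep makes one trial. Otherwise its sender transmits in both rounds, so nothing is delivered. Trials within one host always succeed.

Trace back from the last bit delivered, always moving to the predecessor delivered last. This gives a chain of bits whose trials account for every sweep. Every chain has length $O(s)$, and there are $2^{O(s)}$ chains. The trials of a fixed chain occur one after another, so (4) applies to it. A union bound with $d$ a large multiple of $s$ completes the proof. ∎

### B. Lemmas for Theorem 1

By monotonicity we may assume that $n$ is finite. Fix a slot $\tau\le n$. The *record* $H$ consists of all seeds and all feedback up to slot $\tau$. It determines all actions up to that slot. Let $H_{-j}$ omit the seed and feedback of user $j$.

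A name is treated as part of the seed, and a shared random string is included in every record. Let $\mu$ be the marginal law of one seed. Given the other seeds, the law of any seed is at most $2\mu$, since at least half of the names are unused.

Let $\mathbb P$ be the law of $H$. Define the *phantom law* $\mathbb P^j$ using the same seeds and policy, with the following feedback.

- The other users receive feedback as if $j$ were absent.
- User $j$ receives 0 if another user transmits on its channel $k$.
- Otherwise, $j$ receives the state of channel $k$ if it senses, and an independent Bernoulli$(\eta_k)$ bit if it transmits.

Served and lost slots are determined from the actions as before. Let $W_j$ count the slots up to $\tau$ in which $j$ transmits on a channel that another user also transmits on or senses.

**Lemma 2.** *We have $\sum_jW_j\le L(\tau)$. Moreover, for every set $B$ of records,*
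$$\lambda\,\mathbb EW_j\ge\mathbb P(B)\ln\frac1{\mathbb P^j(B)}-\ln2. \tag{5}$$

*Proof.* If a channel has several transmitters in a slot, each of them loses the slot. If it has one transmitter and some sensing user, the latter loses the slot. This proves the first claim.

Given the seeds and the past, feedback on different channels is independent under both laws. The conditional laws differ only in slots counted by $W_j$, and only on the channel used by $j$.

Under $\mathbb P$, the other users on that channel all receive 0. Under $\mathbb P^j$, they do so with probability at least $1-\eta$, independently of the feedback of $j$. The feedback of $j$ has the same conditional law in both systems.

Thus $d\mathbb P/d\mathbb P^j\le e^{\lambda W_j}$, and the Kullback–Leibler divergence is at most $\lambda\mathbb EW_j$. Data processing applied to the indicator of $B$ gives (5). ∎

Given the recorded actions and feedback of a set of users, we define a *probe*. It draws a seed and runs the policy without changing the record. Its feedback on channel $k$ in slot $t$ is:

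- 0, if a recorded user transmits there;
- otherwise the recorded feedback, if both the probe and a recorded user sense there;
- otherwise an independent Bernoulli$(\eta_k)$ bit $\xi_{k,t}$.

The probe is served if it transmits on a qualified channel that has no recorded transmitter.

Under $\mathbb P^j$, the other users evolve autonomously, and the states of channels that they do not visit remain independent given their record. So, given $H_{-j}$, user $j$ behaves exactly as a probe against $H_{-j}$, with a seed law at most $2\mu$.

Fix an integer $g\ge1$. Let $\pi_j(k)$ be the probability that this probe is served on channel $k$ in slot $\tau$ and loses fewer than $g$ slots up to $\tau$. It is a function of $H_{-j}$.

**Lemma 3.** *Fix a record $H$. For each user $j$ served in slot $\tau$, let $k_j$ be its channel. Then*
$$\sum_{j\text{ served in slot }\tau}\pi_j(k_j)\le2g.$$

*Proof.* Draw one seed from $\mu$ and one array $\xi$. Use them to run a probe against $H$ and a probe against each $H_{-j}$.

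Consider a slot of the run against $H$. If the probe is served, deleting one user changes neither its feedback nor its status. If it loses the slot, deleting $j$ can matter in only two cases. Either $j$ is the sole recorded transmitter on the probe's channel, or there is no recorded transmitter and $j$ is the sole recorded user sensing it. In these cases we *blame* $j$. Each slot blames at most one user.

Suppose that $j$ is not blamed in any of the first $g$ lost slots of the run against $H$. By induction on time, the run against $H_{-j}$ agrees with it through the $g$th lost slot, or through slot $\tau$ if there are fewer than $g$ lost slots.

In the first case, the run against $H_{-j}$ loses $g$ slots. In the second case, it is not served on $k_j$ in slot $\tau$, because the run against $H$ cannot be: $j$ transmits there.

So, for each seed and array, the event defining $\pi_j(k_j)$ holds for at most $g$ users. Take expectations and allow a factor of 2 for the seed law. ∎

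*Proof of Theorem 1.* Let $x=\mathbb EL(n)/K$. We may assume $x\le(\ln Q)/\lambda$. Choose $\tau\le n$ so that the number $V$ of users not served in slot $\tau$ has $\mathbb EV\le Kx/n$. Put
$$\epsilon=\frac1{\ln Q},\qquad g=\Big\lfloor \frac x\epsilon\Big\rfloor+1,\qquad h=N'-K+1+\frac{Kg}n,\qquad\alpha=\frac{2g}{\epsilon K}.$$
Note that $h\le2gK/Q$. Let $B_j$ be the event that all of the following hold:

1. User $j$ is served in slot $\tau$, on a channel $k_j$.
2. User $j$ loses fewer than $g$ slots up to $\tau$.
3. In slot $\tau$, at most $h$ qualified channels have no transmitter other than $j$.
4. $\pi_j(k_j)\le\alpha$.

The channels counted in condition 3 are determined by $H_{-j}$, and $k_j$ must be one of them. Conditioning on $H_{-j}$ therefore gives
$$\mathbb P^j(B_j)\le h\alpha\le\beta:=\frac{4g^2}{\epsilon Q}.$$

We now count failures under $\mathbb P$.

- The expected number of users failing condition 1 is at most $Kx/n$.
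- By Markov's inequality, the expected number failing condition 2 is at most $Kx/g\le\epsilon K$.
- For a served user, the count in condition 3 is at most $N'-K+1+V$. Also $\mathbb P(V>Kg/n)\le\epsilon$.
- By Lemma 3, at most $\epsilon K$ served users fail condition 4.

Hence $\sum_j\mathbb P(B_j)\ge K(1-x/n-3\epsilon)$.

Since $1\le g\le1+(\ln Q)^2/\lambda$, there is a constant $C'_\eta$ with
$$\ln Q-5\ln\ln Q-C'_\eta\le\ln(1/\beta)\le\ln Q.$$
If $\beta\ge1$, the theorem is trivial. Otherwise, summing (5) over $j$ and using $\sum_j\mathbb EW_j\le Kx$ gives
$$\lambda x\ge\Big(1-\frac xn-3\epsilon\Big)\ln\frac1\beta-\ln2\ge\ln\frac1\beta-\frac{(\ln Q)^2}{\lambda Q}-3-\ln2 .$$
The term $(\ln Q)^2/Q$ is bounded, so the theorem follows. ∎

### C. Lemmas for Theorem 2

Here $C$ denotes constants depending only on $\eta,\ell,\delta$. From $Q\ge2\ell$ we have $m\ge2$ and $N\le K(1+1/Q)\le2K$.

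Call a channel *free* if it is neither owned nor held. An ordinary channel never becomes free again once it is owned.

There are at least $N/2$ ordinary channels. Given the past, the probability that some searcher transmits on a specified one in the next slot is at most $2\delta$. So an inspector that senses or transmits on a free ordinary channel gets a 1 with conditional probability at least $p$. The same holds for a searcher that picks such a channel, unless the group's inspector transmits on it in that slot.

Call a pass *live* if the group has a free ordinary channel when the pass begins. A group *closes* when its gate becomes owned. Let $Z$ be the total number of channels that are free at the moment their group closes.

**Lemma 4.** *The expected number of live passes is at most $N/p^2$. Each group has at most $w$ other passes. Moreover, $\mathbb EZ\le2\ell N/(p^2Q)$.*

*Proof.* At the start of a live pass, fix a free ordinary channel of the group. Unless some ordinary channel of the group becomes owned first, the inspector senses a 1 there and then acquires it, with probability at least $p^2$. Thus each live pass creates an owner with conditional probability at least $p^2$. There are at most $N$ owners, which proves the first claim.

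Once all ordinary channels of a group are owned, every new pass is clean and its inspector cannot leave. The group closes within $w$ such passes.

If channel $k$ is free at closing, it returned 0 while free in $w$ consecutive passes, and the first of these was live. For a given live pass and a given $k$, this has conditional probability at most $(1-p)^w\le1/Q$. Sum over the live passes and the at most $2\ell$ choices of $k$. ∎

**Lemma 5.** *Let $y_t$ be the number of search cycles that begin in slot $t$. Then*
$$\mathbb E\sum_{t\le n}y_t\le\frac{2400}{\eta^2\ell}K\ln Q+CK.$$

*Proof.* At the start of slot $t$, let $F_t$ be the number of free channels, and let $Z_t$ be the number of them in closed groups. Exactly $F_t-(N-K)$ users are searching or have not yet entered. In particular, $y_t\le F_t$.

Let $f_v(t)$ be the number of free channels in group $v$, and define
$$\Phi_t=\sum_{v\text{ not closed}}\big(2^{f_v(t)}-1\big).$$
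When an inspector moves to an ordinary channel it releases the gate, so $f_v$ is unchanged. Hence $\Phi_t$ never increases. When a gate is won, the term of its group falls by at least half. We also have $\Phi_1\le4^\ell m$ and $F_t\le\Phi_t+Z_t$.

Assign each slot $t\le n$ to the first of the following cases that applies. The case is determined by the past.

*Case 1: $F_t<K/Q$.* If $Q=K/(N-K+1)$, there are no searchers. If $Q=n$, these slots contribute at most $K$ in total.

*Case 2: $F_t>3m$.* There are $m$ gates and at most $m$ inspectors. So at least $m$ free ordinary channels carry no inspector's transmission in slot $t$. Each new cycle acquires one of them with probability at least $p\delta m/N\ge p\delta/(2\ell)$. There are at most $K$ acquisitions, so the expected contribution is at most $CK$.

*Case 3: $Z_t\ge F_t/2$.* Here $Z_t\ge K/(2Q)$. Each new cycle acquires a channel in a closed group with probability at least $p\delta Z_t/N\ge p\delta/(4Q)$. There are at most $Z$ such acquisitions. The expected contribution is at most $4Q\,\mathbb EZ/(p\delta)\le CK$.

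*Case 4: groups with a held gate contribute at least half of $\Phi_t$.* Now $F_t<2\Phi_t$. So $y_t$ is at most $4^{\ell+1}$ times the number of held groups that have a free channel. Each such group is in a live pass, and a pass lasts at most $8\ell$ slots. By Lemma 4, the expected contribution is at most $CK$.

*Case 5: all remaining slots.* Here $F_t\le3m$ and $\Phi_t>K/(2Q)$. Groups with a free gate contribute at least half of $\Phi_t$.

Fix such a group $v$ and a user $i$ whose cycle begins in slot $t$. For each user that is searching or has not entered, draw in advance the first gate that it will choose in slot $t$ or later. Consider the event that:

- user $i$ idles in slot $t$;
- user $i$ is the only one of these users whose draw is the gate of $v$;
- that gate is on in slots $t+1$ and $t+2$.

Its conditional probability is at least
$$(1-\delta)\frac1m\Big(1-\frac1m\Big)^{3m}\eta^2\ge\frac{\eta^2}{100m}.$$
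For fixed $v$, these events are disjoint for different $i$. On each of them the gate is won by the end of slot $t+2$, either by $i$ or by a try that began in slot $t-1$. Therefore
$$\mathbb E\Big[\frac{\Phi_t-\Phi_{t+3}}{\Phi_t}\,\Big|\,\text{past}\Big]\ge\frac{\eta^2y_t}{400m}.$$

Fix a residue class of $t$ modulo 3, and sum the relative decrements over all $t$ in it with $\Phi_t>K/(2Q)$. Bound the decrement that crosses this threshold by 1, and the others by $\ln(\Phi_t/\Phi_{t+3})$. Since $m\le K$, the sum is at most
$$1+\ln(2Q\Phi_1/K)\le\ln Q+2\ell+2.$$
The expected contribution of Case 5 is thus at most $1200\,m\eta^{-2}(\ln Q+2\ell+2)$. Finally, $m\le2K/\ell$. ∎

*Proof of Theorem 2.* An owner, or a holder transmitting on its gate, loses a slot only if someone else transmits on that channel. Charge such a loss to the intruder.

A search cycle is then charged at most 6 lost slots, and a live pass at most $6\ell$. Any other pass costs one slot per ordinary channel. By Lemmas 4 and 5,
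$$\mathbb EL(n)\le Nw+\frac{14400}{\eta^2\ell}K\ln Q+CK.$$
Since $N\le K(1+1/Q)$, we have $Nw\le K\ln Q/\ln\frac1{1-p}+CK$. Choose $\delta$ small and $\ell$ large. ∎

### D. Proof of Theorem 3

The common clock is established in expected time at most $2D+O(b)$.

Step 6 is safe whatever happened before it. If any user failed, that user blocks channel 1 and nobody senses a 1. If nobody failed, the candidates are distinct and qualified, and all users sense the same outcome. So the users either settle correctly together or start the next attempt together.

We claim that an attempt with $2^s\ge K$ succeeds with conditional probability at least $3/4$. For $K=1$, Step 6 alone succeeds with probability at least $0.99^2$. Let $K\ge2$, and consider each step when the earlier ones have worked.

*Step 1.* A correct estimate gives $K\le A\hat K\le M$. It also gives $q=1$ or $4q\le K$. In both cases $2q\le K\le N$.

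*Step 2.* While a host position is empty, the number $u$ of users that are not hosts satisfies $q\le u\le M$. Each chooses that position with probability $1/(2M)$. Exactly one does so with probability at least $u/(4M)\ge1/(16A^2)$. Each position is therefore filled within $O(s)$ rounds, except with probability $2^{-\gamma s}$.

*Step 3.* Suppose that $u_c$ users have key $c$. Correct estimates give $2u_c\le|I_c|\le2A^2u_c$. The intervals therefore fit into $U$ addresses.

*Step 4.* In each repetition, the other users of key $c$ occupy fewer than half of the addresses in $I_c$. A user without an address succeeds with probability at least $0.49$. It obtains one within $O(s)$ rounds, except with probability $2^{-\gamma s}$. The addresses obtained are distinct.

*Step 5.* The ranks are $1,\dots,K$, in nondecreasing order of keys. By feasibility and $M\ge K$, the user of rank $j$ has key at least $j$. Channel $j$ is therefore qualified for it.

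These steps involve $O(2^s)$ possible failures, each of probability at most $2^{-\gamma s}$ by Lemma 1 and the bounds above. Step 6 then passes with probability at least $0.99^2$. A large absolute constant $\gamma$ proves the claim.

Let $s_0$ be the first value of $s$ with $2^s\ge K$, so that $s_0=O(\log(2K))$. The expected number of rounds is
$$O\Big(s_0+\sum_{a\ge0}2^as_0\,4^{-a}\Big)=O(s_0).\qquad∎$$

### E. Proof of Theorem 4

*Part (a).* Suppose that the expected loss is always at most $C_0$. First let both users have target $\eta_2$ and enter in slot 1. Fix $s$, and put $\kappa=\min\{\eta_2,1-\eta_1\}$.

Condition on the seeds and the feedback before slot $t$, and consider the next $s$ slots. Until a slot is lost, the users transmit on different channels, so each of the four feedback pairs has probability at least $\kappa^2$. Hence one of two things holds:

- a slot is lost with conditional probability at least $\kappa^{2s}$; or
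- no pair of feedback sequences leads to a loss.

In the second case, each user always transmits on the channel that the other does not use. Fixing the feedback of one user and varying that of the other shows that both users' actions in the window are independent of their feedback in it.

The expected loss in the window tends to zero as $t\to\infty$. So for large $t$, the second case has probability at least $2/3$. In that case one user transmits on channel 1 at least $s/2$ times.

It follows that for one of the users, say user 1, the following event $B$ has probability at least $1/3$: its seed and feedback before $t$ commit it to at least $s/2$ transmissions on channel 1 in the window, whatever it observes there.

Lemma 2, with $\eta=\eta_1$, gives $\mathbb P^2(B)\ge e^{-3\lambda C_0}/8$. Under $\mathbb P^2$, user 1 behaves as if it were alone.

Now let user 2 instead have target $\eta_1$ and enter in slot $t$. On $B$ it loses at least $s/2$ slots. Thus $C_0\ge se^{-3\lambda C_0}/16$ for every $s$, a contradiction.

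*Part (b), lower bound.* We use the following result of Razborov [21]. Two parties hold $\sigma$-element subsets of a set of size $4\sigma-1$, promised to share at most one element. Any public-coin protocol that decides whether they intersect, with error at most $1/3$, exchanges $\Omega(\sigma)$ bits.

Let $\sigma=\lfloor(N+1)/4\rfloor$ and $u=\lfloor\sigma/10\rfloor$. Fix a set $\mathcal V$ of $4\sigma-1$ channels, and draw a uniform $\sigma$-subset $\mathcal B$ of it.

For each channel in $\mathcal V\setminus\mathcal B$, create a user for which only that channel is qualified. Create $u$ further users, called *flexible*, and assign them distinct uniformly random channels $k_i\in\mathcal B$. The qualified set of flexible user $i$ consists of $k_i$ and an independent uniform $(\sigma-1)$-subset of $\mathcal V\setminus\mathcal B$. The user is told only this set. The instance is feasible.

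Let $\tau_i$ be the first slot in which $i$ transmits on $k_i$. In slot $t$, at most $|\mathcal V\setminus\mathcal B|+\#\{i:\tau_i\le t\}$ users are served. So $L(\infty)\ge\sum_i(\tau_i-1)$, and some flexible user $i$ has
$$\mathbb E\tau_i\le1+\mathbb EL(\infty)/u.$$
We may assume that this is finite.

Now let Alice and Bob hold sets $\mathcal A,\mathcal B\subseteq\mathcal V$ as in Razborov's problem. They apply a common random permutation of $\mathcal V$. Alice simulates user $i$ with qualified set $\mathcal A$. Bob generates and simulates the other users and the channels.

In each of $\lceil4\mathbb E\tau_i\rceil$ slots, Alice sends her action and says whether its channel is in $\mathcal A$, and Bob returns her feedback. Bob declares an intersection if she ever transmits on a channel in $\mathcal A\cap\mathcal B$.

He never errs on disjoint sets. If the sets intersect, the channels that he assigned to the other flexible users miss the common element with probability at least $0.9$. Given this, the instance has the distribution above. By Markov's inequality, he finds the intersection with probability at least $0.9\cdot\frac34>\frac23$.

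The protocol uses $O(\mathbb E\tau_i\cdot\log N)$ bits. Hence $\mathbb E\tau_i=\Omega(N/\log N)$ and $\mathbb EL(\infty)=\Omega(N^2/\log N)$.

*Part (b), upper bound.* By [22], a maximum matching in a bipartite graph with $N$ vertices on each side can be found deterministically with $O(N\operatorname{polylog}N)$ queries. Each query asks whether a specified set of vertex pairs contains an edge.

The users first run CRA as if every channel were qualified. This gives them distinct labels in $\{1,\dots,N\}$ and a common finishing time. They then all run the query algorithm on the graph of labels and qualified channels, stopping at its query bound.

To answer a query, users with an edge in the specified set transmit on channel 1 for $O(\log N)$ rounds, and the others sense it. A user takes the answer to be "no" exactly when it senses a 1. All users obtain the same answer, and it is wrong with probability at most $N^{-3}$.

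They test the resulting matching by the veto step. A user without a qualified match counts as having failed. After a failed test they repeat the queries. Each repetition succeeds with probability bounded away from zero, so all users settle in expected time $O(N\operatorname{polylog}N)$. ∎
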